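# Testing and Learning Sparse Graphical Models: A Sharp Lower Bound for Every Graph Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical models are often fitted to answer a single question about the graph, such as whether it is connected or has a hub. One may hope that this costs far fewer samples than learning the whole graph. Existing lower bounds rule this out for particular properties, through constructions tailored to each of them. We rule it out for all properties. Consider a Gaussian or Ising model with $d$ nodes, maximum degree $s$ and edge strength $\theta$, where $s\theta\to0$. We prove that testing any nonconstant isomorphism-invariant property, monotone or not, requires $\{2-o(1)\}\theta^{-2}\log d$ samples. For weakly coupled models with $s=d^{o(1)}$, under a mild scaling condition, the constant $2$ is attained by triangle detection, whereas learning the graph has constant $(2+\sqrt2)^2$. Every property therefore costs at least a fraction $3-2\sqrt2$ of the samples needed for learning, and every fraction between this number and one occurs. We also find exact constants for the maximum degree, subgraph packing and isolated nodes. The proof connects minimax testing to Huang's sensitivity theorem.

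## 1 Introduction

Undirected graphical models are a standard description of dependence among many variables, with uses ranging from gene regulation to brain connectivity. Each of $d$ variables is a node, and two nodes are joined when they remain dependent given all the others. The cost of learning this graph is well understood. For well-conditioned Gaussian and Ising models with bounded degree and edges of strength at least $\theta$, order $\theta^{-2}\log d$ samples are necessary (Wang et al., 2010; Santhanam and Wainwright, 2012) and sufficient (Cai et al., 2011; Vuffray et al., 2016).

A scientific question, however, seldom concerns every edge. Often one asks only whether the graph has a certain property. Neykov et al. (2019) introduced such problems under the name *combinatorial inference*, and Neykov and Liu (2019) studied them for Ising models. Lu et al. (2017) gave one procedure that tests every monotone property from $n$ Gaussian samples once $\theta\ge C\sqrt{\log d/n}$. Tan et al. (2019) gave a version for time-varying graphs. The signal strength that these procedures require is of the order needed to learn the entire graph.

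The known lower bounds are less general. Neykov et al. (2019) compare a fixed graph with a well-separated family of modifications, and obtain the rate $\sqrt{\log d/n}$ for properties including connectivity, cycles and maximum degree. Lu et al. (2017) treat graph invariants under additional structural conditions. These conditions must be verified for each property, and the constants are not sharp. To our knowledge, it has remained open whether *some* graph property can be tested at a faster rate than the graph can be learned, even among monotone properties.

The question differs from detecting a planted subgraph against a null of no signal (see Choi et al., 2026), since our null contains every graph without the property. It also differs from testing with exact covariance queries (Devroye et al., 2024).

In this paper, we show that no such property exists. Any property that is not constant on the sparse graphs under consideration is impossible to test when $\theta\le(1-\epsilon)\sqrt{2\log d/n}$. For weakly coupled models the constant is the best possible, and we determine the full range of thresholds that graph properties can have.

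The proof has three components:

1. An algebraic argument shows that every nonconstant property has polynomial degree greater than $d/4$ on the subgraphs of a single sparse graph. It is a finite version of the leading-term argument by which orbit algebras are shown to have no zero divisors (Cameron, 1997).
2. Huang's (2019) theorem, in the spectral form of Aaronson et al. (2021), then gives a rich family of pairs of graphs that differ in one edge and disagree on the property. We weight these pairs as in the formula-size bounds of Khrapchenko (1971) and Koutsoupias (1993).
3. We give the differing edge an intermediate strength. A truncated second moment argument, of the kind used in sparse detection (Ingster, 1997), shows that the resulting mixture is close to both hypotheses.

Ordinary sensitivity has long been used for lower bounds in noisy computation (Reischuk and Schmeltz, 1991; Gács and Gál, 1994). Appendix A explains why it cannot give the sharp constant here.

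## 2 Graph Properties of Sparse Graphical Models

### 2.1 The Statistical Models

We identify a graph on $V=\{1,\dots,d\}$ with its edge set. Thus $|G|$ is the number of edges. We write $v(G)$ for the number of non-isolated nodes and $A_G$ for the adjacency matrix. Let $\mathcal G_s$ be the set of graphs with maximum degree at most $s$.

For a symmetric matrix $J$ with zero diagonal, define
$$
P_J(dx)=\exp\Big\{\sum_{u<v}J_{uv}x_ux_v-\Phi(J)\Big\}\,\nu(dx), \tag{1}
$$
where $\Phi$ is the log-partition function. If $\nu=N_d(0,I)$ and $I-J\succ0$, this is the Gaussian model with precision matrix $I-J$. If $\nu$ is uniform on $\{-1,1\}^d$, it is the Ising model. In both cases the graph is the support of $J$.

Fix $M\ge2$. We consider three classes of distributions, each with graph in $\mathcal G_s$.

- The *general Gaussian class* contains the laws $N_d(0,\Theta^{-1})$ such that $\|\Theta_j\|_1\le M$ for every column $\Theta_j$, $(\Theta^{-1})_{jj}\le M$ for every $j$, and $|\Theta_{uv}|/\sqrt{\Theta_{uu}\Theta_{vv}}\ge\theta$ on every edge.
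- The *weak Gaussian class* and the *weak Ising class* contain the corresponding laws (1) with $\theta\le|J_e|\le M\theta$ on every edge $e$.

The hard instances in all our lower bounds have the form $P_{\theta A_G}$ with $G\in\mathcal G_s$. They belong to the respective classes when $s\theta\le1/2$.

### 2.2 The Testing Problem

A *graph property* is a $\{0,1\}$-valued function $\mathcal P$ of the graph that is unchanged by relabeling the nodes. It may depend on $d$ in any way. It is *nontrivial* if it is not constant on $\mathcal G_s$, and *monotone* if adding an edge never decreases it.

Given independent observations $X_1,\dots,X_n$ from a model with graph $G$, we test
$$
H_0:\mathcal P(G)=0\qquad\text{against}\qquad H_1:\mathcal P(G)=1 .
$$
The minimax risk over a given class is
$$
R(\mathcal P)=\inf_\psi\Big\{\sup_{H_0}\mathbb P(\psi=1)+\sup_{H_1}\mathbb P(\psi=0)\Big\}.
$$
A test that ignores the data has risk one. Throughout, $\omega=\sqrt{\log d/n}$.

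### 2.3 Inference by Edge Selection

Let $\hat\Sigma=n^{-1}\sum_iX_iX_i^T$. In the two weak classes we use the edge statistic $T_{uv}=\hat\Sigma_{uv}$. In the general Gaussian class we start from the CLIME estimator of Cai et al. (2011),
$$
\hat\Theta_j\in\arg\min\big\{\|b\|_1:\|\hat\Sigma b-\mathbf e_j\|_\infty\le\zeta\big\},\qquad \zeta=C_0M\omega ,
$$
where $\mathbf e_j$ is the $j$th basis vector and $C_0$ is a large universal constant. We de-bias it as in Janková and van de Geer (2015) and normalize:
$$
T_{uv}=\frac{\mathbf e_v^T\hat\Theta_u+\mathbf e_u^T\hat\Theta_v-\hat\Theta_u^T\hat\Sigma\hat\Theta_v}{\{(\mathbf e_u^T\hat\Theta_u)(\mathbf e_v^T\hat\Theta_v)\}^{1/2}} . \tag{2}
$$
We set $T_{uv}=0$ if this expression is undefined.

> **Algorithm 1: Testing a Graph Property.**
>
> **Input:** a property $\mathcal P$ and a level $t>0$.
> 1. Compute $T_e$ for every pair of nodes $e$.
> 2. Form the selected graph $\hat G=\{e:|T_e|>t\omega\}$.
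>
> **Output:** reject $H_0$ if $\mathcal P(\hat G)=1$.

Selecting edges with a de-biased statistic and evaluating the property on the selected graph is the scheme of Lu et al. (2017) and Tan et al. (2019). They calibrate the level by the bootstrap. We use a deterministic level in order to track constants.

## 3 Theoretical Results

We first give bounds that hold for every property, and then show that they are attained. Unless a class is named, each result holds in all three classes. Proofs are in the appendices.

### 3.1 Theoretical Results on Arbitrary Properties

Our main result is a nonasymptotic lower bound.

**Theorem 1.** *Let $d\ge5$ and $\epsilon\in(0,1)$. Suppose that $s\theta\le\epsilon/50$ and $n\theta^2\le2(1-\epsilon)\log(d/4)$. Then every nontrivial graph property satisfies*
$$
R(\mathcal P)\ge1-\frac{C}{\epsilon\sqrt{\log(d/4)}},
$$
*where $C$ is a universal constant. The same holds if $\mathcal G_s$ is replaced throughout by any subclass closed under relabeling, edge deletion and node-disjoint unions.*

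By the last sentence, it does not help to know that the graph is a forest, is planar, or has large girth, provided that this knowledge does not already decide the property.

The restriction on $s\theta$ is natural. In the general Gaussian class, a node of degree $s$ can occur only if $s\theta\le M^2$.

**Corollary 1.** *In the general Gaussian class, let $n^*(\mathcal P)$ be the least $n$ with $R(\mathcal P)\le1/2$. If $d$ exceeds a universal constant and $s\theta\le1/100$, then every nontrivial property satisfies*
$$
\theta^{-2}\log(d/4)\le n^*(\mathcal P)\le C_M\,\theta^{-2}\log d ,
$$
*where $C_M$ depends only on $M$.*

Lu et al. (2017) allow arbitrarily weak edges under the null, and require strong edges only on a witnessing subgraph under the alternative. This enlarges both hypotheses, so Theorem 1 still applies. Their signal strength condition is therefore rate optimal for every nontrivial monotone property.

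To compare constants we use the following regime, in which $n$, $s$ and $\mathcal P$ may vary with $d$.

**Assumption 1.** *We have $d\to\infty$, $s^2\log^3d/n\to0$, and $\theta=\kappa\omega$ for a fixed $\kappa>0$.*

We say that $\mathcal P$ has *threshold* $\kappa^*$ if $R(\mathcal P)\to1$ for every $\kappa<\kappa^*$ and $R(\mathcal P)\to0$ for every $\kappa>\kappa^*$. Theorem 1 gives $R(\mathcal P)\to1$ for all $\kappa<\sqrt2$. The next result provides the benchmark of learning the graph. Its form is familiar from support recovery in the Gaussian sequence model (Butucea et al., 2018).

**Theorem 2.** *Suppose that Assumption 1 holds, $s\le d^{\gamma+o(1)}$ for some $\gamma\in[0,1]$, and $2<t<\kappa-\sqrt{2+2\gamma}$. Then $\mathbb P(\hat G=G)\to1$ uniformly over the class. Hence $R(\mathcal P)\to0$ for every property when $\kappa>2+\sqrt{2+2\gamma}$.*

When the degree is unrestricted, monotone properties obey a stronger bound. None is easier than deciding whether there is any edge at all.

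**Theorem 3.** *Suppose that Assumption 1 holds with $s=d-1$. Every nontrivial monotone property has $R(\mathcal P)\to1$ for $\kappa<2$. The property of having at least one edge has threshold $2$.*

### 3.2 Theoretical Results on Exact Thresholds

In this subsection, Assumption 1 holds and $s=d^{o(1)}$. A *bridge* of a connected graph is an edge whose deletion disconnects it.

**Theorem 4.** *Let $H$ be a fixed connected graph with at least one edge and maximum degree at most $s$. Let $1\le k\le d/\{2v(H)\}$ with $\log k/\log d\to\beta$. Let $\mathcal P$ be the property of containing $k$ node-disjoint copies of $H$.*

*(a) If $H$ has a bridge, the threshold is $2+\sqrt{2\beta}$.*

*(b) If $H$ has no bridge, the threshold in the two weak classes is $\sqrt2+\sqrt{2\beta}$.*

*In both cases Algorithm 1 attains the threshold.*

Taking $H$ to be a triangle or a single edge gives the range of possible thresholds.

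**Corollary 2.** *Let $s\ge2$. In each weak class, the set of thresholds of nontrivial properties is exactly $[\sqrt2,\,2+\sqrt2]$. Every value is attained by a monotone property. Uniformly consistent recovery of the graph is possible for $\kappa>2+\sqrt2$ and impossible for $\kappa<2+\sqrt2$.*

Since $n=\kappa^2\theta^{-2}\log d$, the easiest property needs a fraction $2/(2+\sqrt2)^2=3-2\sqrt2$ of the samples needed for learning. We next treat three global properties.

**Theorem 5.** *(a) If $s\ge2$, the property of having no isolated node has threshold $2\sqrt2$.*

*(b) If $s\ge2\log d$, both connectivity and the presence of a cycle have $R(\mathcal P)\to1$ for $\kappa<3$.*

**Table 1.** Signal strength and relative sample size required in the weak classes, under the conditions of Theorems 4 and 5.

| Property | Required $\kappa$ | Samples relative to learning |
|---|---|---|
| Contains a triangle | $\sqrt2$ | 0.172 |
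| Maximum degree exceeds a fixed $r<s$ | $2$ | 0.343 |
| No isolated node | $2\sqrt2$ | 0.686 |
| Connected; contains a cycle | at least $3$ | at least 0.772 |
| Contains a matching of $\lfloor d/4\rfloor$ edges | $2+\sqrt2$ | 1 |

## 4 Discussion

We have shown that asking for one isomorphism-invariant bit about a sparse graphical model saves at most a constant factor over learning its graph. For weakly coupled models we found the largest possible saving.

The lower bound also applies to exact estimation of any nonconstant graph invariant, such as the chromatic number or the treewidth. Indeed, taking the same value as the empty graph is a nontrivial property.

We have not determined the exact constant for every individual property. For connectivity, our bounds are $3$ and $2+\sqrt2$. The constant $\sqrt2$ is shown to be attained only in the weak classes, and it may be improvable when strong edges are allowed. Finally, our Ising results concern weak coupling. At low temperature, different properties may have very different costs.

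## Appendix A: Lower Bounds from Critical Pairs

This appendix states two general lower bounds, together with the combinatorial lemma that makes the first one universal. Their proofs are in Appendix C.

### A.1 Graph Theory

**Definition 1.** A *critical pair* is a pair of graphs $(G_0,G_1)$ that differ in exactly one edge and satisfy $\mathcal P(G_0)=0$ and $\mathcal P(G_1)=1$.

**Definition 2.** Given a graph $F$, form an auxiliary graph whose vertices are the subsets of $F$ and whose edges are the critical pairs. The largest eigenvalue of its adjacency matrix is the *spectral sensitivity* $\lambda(\mathcal P,F)$.

The coefficient of the monomial indexed by $F$ in the multilinear polynomial of $\mathcal P$ is
$$
c(F)=\sum_{G\subseteq F}(-1)^{|F\setminus G|}\mathcal P(G).
$$

**Lemma 1.** *Let $\mathcal C$ be a class of graphs on $V$ closed under relabeling, edge deletion and node-disjoint unions. If $\mathcal P$ is not constant on $\mathcal C$, then some $F\in\mathcal C$ has $|F|>d/4$ and $c(F)\ne0$.*

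Without a degree restriction, Turán (1984) showed that some graph lies in $\Omega(d)$ critical pairs. This fails for sparse graphs.

**Example 1.** Let $s=3$, and let $\mathcal P$ be containment of a connected, bridgeless, 3-regular graph $H$ on about $\sqrt d$ nodes. In $\mathcal G_3$, every copy of $H$ is a whole component. A graph with the property lies in at most $|H|$ critical pairs. A graph without it lies in at most $d/v(H)$ critical pairs within $\mathcal G_3$, since the new edge must join the two nodes of degree two in a component with $v(H)$ nodes.

Comparing one graph with its single-edge modifications thus offers only $O(\sqrt d)$ places to hide an edge. This corresponds to $\kappa=1$ rather than $\sqrt2$, which is why we randomize both hypotheses.

### A.2 Two General Lower Bounds

**Proposition 1.** *Let $F\in\mathcal G_s$, $\epsilon\in(0,1)$ and $0<L\le\log\lambda(\mathcal P,F)^2$. If $s\theta\le\epsilon/50$ and $n\theta^2\le2(1-\epsilon)L$, then $R(\mathcal P)\ge1-C/(\epsilon\sqrt L)$. This holds even if the graph is known to be a subset of $F$.*

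**Proposition 2.** *Suppose that Assumption 1 holds. Let $\mathcal E$ be a nonempty set of critical pairs in $\mathcal G_s$, and let $N_i$ be the number of distinct graphs that occur as $G_i$. Suppose that*
$$
|\mathcal E|/N_0\ge d^{\alpha-o(1)}\qquad\text{and}\qquad|\mathcal E|/N_1\ge d^{\beta-o(1)}
$$
*for constants $\alpha>0$ and $\beta\ge0$. If $\kappa<\sqrt{2\alpha}+\sqrt{2\beta}$, then $R(\mathcal P)\to1$.*

## Appendix B: Preliminaries

We write $\mathrm{TV}$ for total variation distance, $P^n$ for the law of $n$ independent observations, and $A_e$ for $A_{\{e\}}$. For a generic observation $x$ and pairs $e=uv$ and $f=u'v'$, let
$$
\Gamma_J(e,f)=\frac{\partial^2\Phi(J)}{\partial J_e\,\partial J_f}=\mathrm{Cov}_J(x_ux_v,\,x_{u'}x_{v'}).
$$
We use three technical lemmas, whose proofs are deferred to Appendix E. The first says that the statistics of different edges are nearly uncorrelated.

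**Lemma 2.** *Let $F$ have maximum degree at most $D$, with $D\theta\le1/5$. There are numbers $h(e,f)$, depending only on $F$ and $\theta$, such that in both models*
$$
0\le\Gamma_J(e,f)\le h(e,f)\qquad\text{whenever }0\le J\le\theta A_F\text{ entrywise}.
$$
*They satisfy $h(e,e)\le1+3D\theta$ and $\sum_{f\ne e}h(e,f)\le3D\theta$.*

The second says that a change in one edge is invisible if its location is uncertain enough.

**Lemma 3.** *Let $(p_e)$ be a positive probability vector on a set of node pairs, and let $|\tau_e|\le\theta$. Call $e$ active if $\tau_e\ne0$. Let $g>0$ and $\eta\ge0$. Suppose that for every active $e$, every active $f\neq e$, and all $z,z'\in[0,1]$, the models below are well defined and*
$$
\Gamma_{J+z\tau_eA_e}(e,e)\le1+\eta,\qquad|\Gamma_{J+z\tau_eA_e+z'\tau_fA_f}(e,f)|\le h(e,f),
$$
$$
n(1+\eta)\tau_e^2/2\le\log(1/p_e)-g . \tag{3}
$$
*With $e$ and $f$ ranging over active pairs, set*
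$$
\delta=\frac{4n(1+\eta)\theta^2}{g^2},\qquad\xi=\max_e\sum_{f\ne e}p_f\big[\exp\{n\theta^2h(e,f)\}-1\big].
$$
*Then*
$$
\mathrm{TV}\Big(P_J^n,\ \sum_ep_eP^n_{J+\tau_eA_e}\Big)\le\delta+\tfrac12\{\exp(-g/2)+2\delta+\xi\}^{1/2}.
$$

The third describes the errors of Algorithm 1.

**Lemma 4.** *Suppose that Assumption 1 holds, and fix $0<t<\kappa$. Uniformly over the class, there is an event $\Omega$ with $\mathbb P(\Omega)\to1$ such that:*

*(i) every non-edge $e$ satisfies $\mathbb P(\Omega,\,e\in\hat G)\le d^{-t^2/2+o(1)}$;*

*(ii) every edge $e$ satisfies $\mathbb P(\Omega,\,e\notin\hat G)\le d^{-(\kappa-t)^2/2+o(1)}$;*

*(iii) in the weak classes, for fixed $q$, any $q$ distinct non-edges are all selected with probability at most $d^{-qt^2/2+o(1)}$.*

## Appendix C: Proof of Results in Appendix A

### C.1 Proof of Lemma 1

Möbius inversion gives $\mathcal P(G)=\sum_{F\subseteq G}c(F)$. Square this identity. Since $\mathcal P^2=\mathcal P$ and the coefficients are unique,
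$$
c(U)=\sum_{F_1\cup F_2=U}c(F_1)c(F_2). \tag{4}
$$

Enumerate the isomorphism types of connected graphs with between $2$ and $d$ nodes. Let $k_i(F)$ count the components of $F$ of type $i$, and put
$$
\sigma(F)=\big(|F|,\ v(F),\ k_1(F),\ k_2(F),\dots\big).
$$
Among the graphs in $\mathcal C$ with nonzero coefficient, choose $F$ with lexicographically largest $\sigma(F)$. It is nonempty because $\mathcal P$ is not constant on $\mathcal C$.

Suppose that $2v(F)\le d$. Let $U\in\mathcal C$ be the union of two node-disjoint copies of $F$. Since $|U|>|F|$, we have $c(U)=0$.

Consider a nonzero term in (4). Both $F_1$ and $F_2$ lie in $\mathcal C$, so $\sigma(F_i)\le\sigma(F)$ in lexicographic order.

- We have $|F_1|+|F_2|\ge2|F|$. Hence $|F_1|=|F_2|=|F|$, and so $v(F_i)\le v(F)$.
- We have $v(F_1)+v(F_2)\ge v(U)=2v(F)$. Hence equality holds, and $F_1$ and $F_2$ are node-disjoint.
- It follows that $\sigma(F_1)+\sigma(F_2)=\sigma(U)=2\sigma(F)$. This forces $\sigma(F_1)=\sigma(F_2)=\sigma(F)$.

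Thus $F_1$ and $F_2$ are isomorphic to $F$. Since $c$ is invariant under relabeling, every nonzero term equals $c(F)^2$. The two copies that form $U$ supply one such term. Hence $c(U)>0$, a contradiction.

Therefore $v(F)>d/2$, and $|F|\ge v(F)/2>d/4$. ∎

### C.2 An Intermediate Mixture

Both propositions use the following construction. Let $\pi$ be a distribution on critical pairs. To each pair assign fractions $z_0,z_1\ge0$ with $z_0+z_1=1$, and set
$$
J^*=\theta(z_1A_{G_0}+z_0A_{G_1}).
$$
The matrix $J^*$ differs from $\theta A_{G_i}$ on at most one edge, by the amount $z_i\theta$. Define
$$
Q_i=\mathbb E_\pi P^n_{\theta A_{G_i}},\qquad Q^*=\mathbb E_\pi P^n_{J^*}.
$$
Since $Q_i$ is a mixture of laws in $H_i$,
$$
R(\mathcal P)\ge1-\mathrm{TV}(Q_0,Q_1)\ge1-\mathrm{TV}(Q_0,Q^*)-\mathrm{TV}(Q_1,Q^*). \tag{5}
$$
The laws $P_{J^*}$ need not belong to the model class. By convexity,
$$
\mathrm{TV}(Q_i,Q^*)\le\max_{G_i}\mathrm{TV}\Big(P^n_{\theta A_{G_i}},\ \sum_{G_{1-i}}\pi(G_{1-i}\mid G_i)P^n_{J^*}\Big). \tag{6}
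$$
For fixed $G_i$, distinct partners correspond to distinct edges. Lemma 3 therefore applies to (6), with $p_e=\pi(G_{1-i}\mid G_i)$ and $|\tau_e|=z_i\theta$.

### C.3 Proof of Proposition 1

**Choice of $\pi$.** Write $\lambda=\lambda(\mathcal P,F)$. By the Perron–Frobenius theorem, $\lambda$ has a nonnegative eigenvector $\varphi$. Let $\pi(G_0,G_1)$ be proportional to $\varphi(G_0)\varphi(G_1)$ on the critical pairs inside $F$. On the support of $\pi$, the eigenvalue equation gives
$$
\pi(G_{1-i}\mid G_i)=\frac{\varphi(G_{1-i})}{\lambda\,\varphi(G_i)}.
$$
Hence the numbers $\ell_i=-\log\pi(G_{1-i}\mid G_i)$ satisfy $\ell_0+\ell_1=\log\lambda^2\ge L$ for every such pair.

**Choice of the fractions.** Put $\eta=3s\theta\le\epsilon/16$ and $g=\epsilon L/4$. Let $b_i=\max(\ell_i-g,0)$. Then
$$
n(1+\eta)\theta^2/2\le(1-\epsilon)(1+\epsilon/16)L\le L-2g\le b_0+b_1 .
$$
Set $z_i=b_i/(b_0+b_1)$. Whenever $z_i>0$,
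$$
n(1+\eta)(z_i\theta)^2/2\le z_i^2(b_0+b_1)\le b_i=\ell_i-g .
$$
This is condition (3) for both $i=0$ and $i=1$.

**Application of Lemma 3.** All matrices involved lie between $0$ and $\theta A_F$. Lemma 2 with $D=s$ therefore supplies the covariance conditions, with $\sum_{f\ne e}h(e,f)\le\eta$.

Every active $f$ has $p_f\le\exp(-g)$. The function $\exp(y)-1$ is superadditive on $y\ge0$, and $n\theta^2\eta\le\epsilon L/8=g/2$. Consequently,
$$
\xi\le\exp(-g)\exp(n\theta^2\eta)\le\exp(-g/2)\le\frac{8}{\epsilon^2L},\qquad\delta\le\frac{128}{\epsilon^2L}.
$$
By (5) and (6),
$$
1-R(\mathcal P)\le\frac{256}{\epsilon^2L}+\frac{\sqrt{272}}{\epsilon\sqrt L}.
$$
This proves the claim when $\epsilon\sqrt L\ge1$. Otherwise the claim is trivial. ∎

### C.4 Proof of Proposition 2

Let $a_i=|\mathcal E|/N_i$. Repeatedly delete any graph $G_i$ that lies in fewer than $a_i/2$ remaining pairs, together with those pairs. Fewer than $N_0a_0/2+N_1a_1/2=|\mathcal E|$ pairs are deleted, so some remain. Let $\pi$ be uniform on them. Then $\pi(G_{1-i}\mid G_i)\le2/a_i$.

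Write $\alpha_0=\alpha$ and $\alpha_1=\beta$. Set
$$
z_i=\frac{\sqrt{\alpha_i}}{\sqrt{\alpha_0}+\sqrt{\alpha_1}},\qquad r=\frac{\kappa}{\sqrt{2\alpha_0}+\sqrt{2\alpha_1}}<1 .
$$
If $\alpha_i=0$, then $Q^*=Q_i$. Otherwise take $g=(1-r^2)\alpha_i\log d/2$ and $\eta=3(s+2)\theta=o(1)$. Since $n(z_i\theta)^2/2=r^2\alpha_i\log d$, condition (3) holds for large $d$.

For each $e$ and $f$, apply Lemma 2 to $G_i\cup\{e,f\}$, whose maximum degree is at most $s+2$. This verifies the covariance conditions of Lemma 3 with the constant bound $h(e,f)=\eta$. By Assumption 1,
$$
\delta=O(1/\log d),\qquad\xi\le\exp(\kappa^2\eta\log d)-1\to0 .
$$
Both distances in (5) therefore tend to zero. ∎

## Appendix D: Proof of Results in Section 3

### D.1 Proof of Theorem 1 and Corollary 1

Apply Lemma 1 to $\mathcal G_s$, or to the given subclass. The restriction of $\mathcal P$ to the subsets of the resulting graph $F$ has degree $|F|>d/4$. Lemma 5 in Appendix F gives $\lambda(\mathcal P,F)^2>d/4$. Theorem 1 is now Proposition 1 with $L=\log(d/4)$.

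The lower bound in Corollary 1 is the case $\epsilon=1/2$. For the upper bound, note that $\Theta_{jj}\ge1/(\Theta^{-1})_{jj}\ge1/M$. Hence $|\Theta_{uv}|\ge\theta/M$ on every edge. By (8) below, every entry of the CLIME estimator has error at most $2C_0M^2\omega$ with probability at least $1-2/d$. This error is less than $\theta/(2M)$ once $n\theta^2/\log d$ exceeds a constant depending on $M$. Thresholding at $\theta/(2M)$ then recovers $G$, so $R(\mathcal P)\le4/d$. ∎

### D.2 Proof of Theorems 2 and 3

There are at most $d^2$ non-edges and $d^{1+\gamma+o(1)}$ edges. By Lemma 4,
$$
\mathbb P(\hat G\ne G)\le\mathbb P(\Omega^c)+d^{2-t^2/2+o(1)}+d^{1+\gamma-(\kappa-t)^2/2+o(1)}\to0 .
$$
This proves Theorem 2.

For Theorem 3, let $F$ be the complete graph. Lemmas 5 and 6 give $\lambda(\mathcal P,F)^2\ge c_0d^2$. If $\kappa<2$, Proposition 1 applies for large $d$ with $L=\log(c_0d^2)$ and a small fixed $\epsilon$. Hence $R(\mathcal P)\to1$.

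If $\kappa>2$, take $2<t<\kappa$. By Lemma 4, with probability tending to one no non-edge is selected and any one given edge is selected. Algorithm 1 thus decides whether $G$ is empty. ∎

### D.3 Proof of Theorem 4 and Corollary 2

**Lower bound.** Fix an edge $uv$ of $H$, choosing a bridge if there is one. Let $B$ consist of $N=\lfloor d/v(H)\rfloor$ node-disjoint copies of $H-uv$. Let $u_i$ and $v_i$ be the copies of $u$ and $v$. Note that $N-k+1\ge d/\{2v(H)\}$.

If $H$ has no bridge, consider all graphs obtained by adding to $B$ either $k-1$ or $k$ of the edges $u_iv_i$. If $uv$ is a bridge, add instead any matching of size $k-1$ or $k$ between $\{u_i\}$ and $\{v_j\}$.

In both cases, each added edge creates a component isomorphic to $H$. Every other component has fewer edges than $H$. The graphs lie in $\mathcal G_s$, and the property holds exactly when $k$ edges are added.

Within this family, each $G_1$ lies in $k$ critical pairs. Each $G_0$ lies in $N-k+1$ critical pairs in the bridgeless case, and in $(N-k+1)^2$ otherwise. Proposition 2 applies with $\alpha=1$ and $\alpha=2$, respectively.

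**Upper bound.** Under $H_1$, fix $k$ disjoint copies of $H$. They have $d^{\beta+o(1)}$ edges in total. By Lemma 4(ii), all of them are selected with probability tending to one if $\kappa-t>\sqrt{2\beta}$.

If $t>2$, Lemma 4(i) gives $\hat G\subseteq G$ with probability tending to one. This controls the type I error and proves (a).

For (b), it suffices to show that when $t>\sqrt2$, with probability tending to one every copy of $H$ in $\hat G$ lies in $G$. Fix a nonempty $K\subseteq H$. Consider the injective maps from the nodes of $H$ to $V$ that send exactly the edges of $K$ to non-edges of $G$.

Let $m$ be the number of components of $H-K$, counting isolated nodes. Each component is mapped into $G$, so there are at most $d^ms^{v(H)}$ such maps.

We claim that $m\le|K|$. This is clear if $m=1$. If $m\ge2$, at least two edges of $K$ leave each component, because $H$ is connected and has no bridge. Each edge is counted at most twice, which proves the claim.

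By Lemma 4(iii), the expected number of these maps whose image lies in $\hat G$ is at most $d^{|K|(1-t^2/2)+o(1)}\to0$. Summing over the finitely many $K$ proves (b).

**Proof of Corollary 2.** Theorems 1 and 2 place every threshold in $[\sqrt2,2+\sqrt2]$. Take $k=\min(\lceil d^\beta\rceil,\lfloor d/6\rfloor)$ with $\beta\in[0,1]$. Triangles give every threshold in $[\sqrt2,2\sqrt2]$, and single edges give every threshold in $[2,2+\sqrt2]$. These two intervals cover the range.

Recovery above $2+\sqrt2$ is Theorem 2. Recovery below it would give a consistent test of a property whose threshold is $2+\sqrt2$, which is impossible. ∎

### D.4 Proof of Theorem 5

**Isolated nodes.** Split $V$ into $V_1$ and $V_2$, with $|V_1|$ even and $|V_2|=d/4+O(1)$. Fix a perfect matching on $V_1$. Add a matching between $V_1$ and $V_2$ that covers all of $V_2$, or all but one of its nodes. These graphs have maximum degree at most two.

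Within this family, each $G_0$ lies in $|V_1|-|V_2|+1$ critical pairs and each $G_1$ lies in $|V_2|$. Proposition 2 with $\alpha=\beta=1$ gives the lower bound.

For the upper bound, take $\sqrt2<t<\kappa-\sqrt2$. Under $H_0$, apply Lemma 4(i) to the $d-1$ pairs at one isolated node. Under $H_1$, choose one edge at each node and apply Lemma 4(ii) to these at most $d$ edges.

**Connectivity.** There are $d^{d-2}$ trees on $V$. By the Prüfer code, the degree of a node in a uniform tree is $1+\mathrm{Binomial}(d-2,1/d)$. The fraction of trees with maximum degree above $\log d$ is thus at most $d/\lfloor\log d\rfloor!=o(1/d)$.

Consider the pairs $(G-e,G)$ in which $G$ is a spanning tree and both parts of $G-e$ have at least $d/3$ nodes. By Cayley's and Stirling's formulas, their number is
$$
N=\frac12\sum_{d/3\le j\le2d/3}\binom dj j^{j-1}(d-j)^{d-j-1}\asymp d^{d-3/2}.
$$
Each forest that occurs lies in at least $2d^2/9$ pairs. Hence $N_0\le9N/(2d^2)$, while $N_1\le d^{d-2}$.

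Discarding the trees with maximum degree above $\log d$ removes $o(d^{d-2})$ pairs and does not increase $N_0$ or $N_1$. Proposition 2 applies with $\alpha=2$ and $\beta=1/2$.

**Cycles.** Use the pairs $(G,G+e)$, where $G$ is a spanning tree of maximum degree at most $\log d$ and $e\notin G$. There are $\{1/2-o(1)\}d^d$ such pairs, and $N_0\le d^{d-2}$.

Each $G+e$ is connected and has exactly one cycle. Choosing the cycle and then the forest rooted on it gives
$$
N_1\le\frac12\sum_{j=3}^d\frac{d!}{(d-j)!}\,d^{d-j-1}\le d^{d-1}\sum_{j\ge3}\exp\Big\{-\frac{j(j-1)}{2d}\Big\}=O(d^{d-1/2}).
$$
Proposition 2 again applies with $\alpha=2$ and $\beta=1/2$. ∎

## Appendix E: Proof of Technical Lemmas in Appendix B

### E.1 Proof of Lemma 2

Let $S=\sum_{j\ge0}(\theta A_F)^j$. For $e=uv$ and $f=u'v'$, put
$$
h(e,f)=S_{uu'}S_{vv'}+S_{uv'}S_{vu'} .
$$
Let $\Sigma$ be the covariance matrix under $P_J$. In the Gaussian model, $\Sigma=\sum_jJ^j$, so $0\le\Sigma\le S$ entrywise. Isserlis' formula gives $\Gamma_J(e,f)=\Sigma_{uu'}\Sigma_{vv'}+\Sigma_{uv'}\Sigma_{vu'}$.

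In the Ising model, Lemma 7 and $\tanh y\le y$ give $0\le\Sigma\le S$. Lemma 7 also shows that $\Gamma_J(e,f)$ is nonnegative and at most the same expression. Thus $0\le\Gamma_J\le h$ in both models.

The row sums of $S$ are at most $(1-D\theta)^{-1}$. Hence
$$
\sum_fh(e,f)\le(1-D\theta)^{-2}\le1+3D\theta .
$$
Since $h(e,e)\ge1$, both stated bounds follow. ∎

### E.2 Proof of Lemma 3

Let $\Lambda_e$ be the likelihood ratio of $P^n_{J+\tau_eA_e}$ to $P_J^n$. Inactive pairs have $\Lambda_e=1$, so the sums below run over active pairs only.

Under $P^n_{J+\tau_eA_e}$, the variable $\log\Lambda_e$ has mean
$$
n\tau_e^2\int_0^1z\,\Gamma_{J+z\tau_eA_e}(e,e)\,dz\le\log(1/p_e)-g
$$
and variance at most $n(1+\eta)\theta^2$. Define
$$
\tilde\Lambda_e=\Lambda_e\,\mathbb 1\{\log\Lambda_e\le\log(1/p_e)-g/2\}.
$$
From now on, expectations are under $P_J^n$. A change of measure and Chebyshev's inequality give $\mathbb E(\Lambda_e-\tilde\Lambda_e)\le\delta$. The truncation also gives $p_e\mathbb E\tilde\Lambda_e^2\le\exp(-g/2)$.

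For $e\ne f$, we have from (1) that
$$
\log\mathbb E(\Lambda_e\Lambda_f)=n\{\Phi(J+\tau_eA_e+\tau_fA_f)-\Phi(J+\tau_eA_e)-\Phi(J+\tau_fA_f)+\Phi(J)\}.
$$
The expression in braces is $\tau_e\tau_f$ times an average of $\Gamma_{J+z\tau_eA_e+z'\tau_fA_f}(e,f)$ over $z,z'\in[0,1]$. It is therefore at most $\theta^2h(e,f)$. Since $\mathbb E\tilde\Lambda_e\,\mathbb E\tilde\Lambda_f\ge1-2\delta$,
$$
\mathrm{Cov}(\tilde\Lambda_e,\tilde\Lambda_f)\le\exp\{n\theta^2h(e,f)\}-1+2\delta .
$$
Summing the diagonal and off-diagonal terms gives
$$
\mathrm{Var}\Big(\sum_ep_e\tilde\Lambda_e\Big)\le\exp(-g/2)+\xi+2\delta .
$$
Finally,
$$
2\,\mathrm{TV}=\mathbb E\Big|\sum_ep_e(\Lambda_e-1)\Big|\le2\delta+\mathrm{Var}\Big(\sum_ep_e\tilde\Lambda_e\Big)^{1/2}.\qquad∎
$$

### E.3 Proof of Lemma 4

Let $\bar W$ be the average of $n$ independent copies of a centered variable $W$. Suppose that $W$ has bounded sub-exponential norm and variance at most $\sigma^2+o(1)$, where $\sigma>0$ is fixed. For $a\to0$,
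$$
\log\mathbb E\exp(aW)\le a^2\{\sigma^2+o(1)\}/2 .
$$
Chernoff's bound with $a=\pm y\omega/\sigma^2$ gives, for fixed $y>0$,
$$
\mathbb P\big[|\bar W|\ge\{y-o(1)\}\omega\big]\le d^{-y^2/(2\sigma^2)+o(1)}. \tag{7}
$$

**The weak classes.** Let $\Omega$ be the whole sample space and $w=Ms\theta\to0$. We claim that, uniformly,
$$
\Sigma_{uv}=J_{uv}+O(w\theta)\quad(u\ne v),\qquad\Gamma_J(e,f)=\mathbb 1\{e=f\}+O(w).
$$
In the Gaussian model, the entries of $J^j$ are at most $M\theta w^{j-1}$ in absolute value. Both claims follow from $\Sigma=\sum_jJ^j$ and Isserlis' formula.

In the Ising model, the conditional mean of $x_u$ given the other spins is $\tanh Y_u$, where $Y_u=\sum_jJ_{uj}x_j$ and $|Y_u|\le w$. Every nonempty product of distinct spins therefore has mean at most $w$ in absolute value. This gives the second claim.

For the first, let $m=\max_{u\ne v}|\Sigma_{uv}|$. We have $\Sigma_{uv}=\mathbb E(x_v\tanh Y_u)$, $|\tanh Y_u-Y_u|\le wY_u^2$, and $\mathbb EY_u^2\le M\theta w+w^2m$. Hence
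$$
|\Sigma_{uv}-J_{uv}|\le wm+M\theta w^2+w^3m .
$$
For small $w$, this implies $m\le2M\theta$, and then the first claim.

Parts (i) and (ii) now follow from (7) with $\sigma^2=1$. If $q$ non-edges are all selected, one of the $2^q$ signed sums of their statistics exceeds $qt\omega$. Each signed sum is an average of variables with mean $o(\omega)$ and variance $q+o(1)$. Thus (7) gives (iii).

**The general Gaussian class.** Let
$$
\Omega=\Big\{\max_j\|\hat\Sigma\Theta_j-\mathbf e_j\|_\infty\le\zeta\Big\}.
$$
Each entry in this maximum is a centered average of products of two Gaussian variables with variances at most $M$. For $\omega\le1$ and $C_0$ large, Bernstein's inequality gives $\mathbb P(\Omega)\ge1-2/d$.

On $\Omega$, the column $\Theta_j$ is feasible, so $\|\hat\Theta_j\|_1\le\|\Theta_j\|_1\le M$. Put $\Delta_j=\hat\Theta_j-\Theta_j$. Then
$$
\mathbf e_k^T\Delta_j=(\mathbf e_k-\hat\Sigma\Theta_k)^T\hat\Theta_j+\Theta_k^T(\hat\Sigma\hat\Theta_j-\mathbf e_j).
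$$
Moreover, $\|\hat\Theta_j\|_1\le\|\Theta_j\|_1$ implies that at least half of $\|\Delta_j\|_1$ lies on the support of $\Theta_j$. Therefore
$$
\|\Delta_j\|_\infty\le2M\zeta,\qquad\|\Delta_j\|_1\le4(s+1)M\zeta . \tag{8}
$$
Up to this point we have used only $\omega\le1$.

The numerator of (2) equals
$$
2\Theta_{uv}-\Theta_u^T\hat\Sigma\Theta_v+\Delta_u^T(\mathbf e_v-\hat\Sigma\Theta_v)+\Delta_v^T(\mathbf e_u-\hat\Sigma\hat\Theta_u).
$$
On $\Omega$, the last two terms total at most $8(s+1)M\zeta^2=o(\omega)$ in absolute value. By (8) and $\Theta_{jj}\ge1/M$, the denominator is $\{1+o(1)\}\sqrt{\Theta_{uu}\Theta_{vv}}$.

Let $\rho=\Theta_{uv}/\sqrt{\Theta_{uu}\Theta_{vv}}$ and $Z_j=\Theta_j^Tx/\sqrt{\Theta_{jj}}$. The variables $Z_u$ and $Z_v$ are standard Gaussian with correlation $\rho$. Thus $W=Z_uZ_v-\rho$ is centered with variance $1+\rho^2$. Uniformly on $\Omega$,
$$
T_{uv}=\{1+o(1)\}(\rho-\bar W)+o(\omega).
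$$
For a non-edge, $\rho=0$, and (7) gives (i). For an edge with $\theta\le|\rho|\le3\theta$, the variance is $1+o(1)$, and (7) gives (ii).

If $|\rho|>3\theta$, missing the edge requires $|\bar W|\ge2\kappa\omega$ for large $d$. By (7) with $\sigma^2=2$, this has probability at most $d^{-\kappa^2+o(1)}$, which again gives (ii). ∎

## Appendix F: Technical Lemmas on Boolean Functions and Ferromagnets

We collect here the published results used above.

**Lemma 5** (Huang, 2019; in this form, Aaronson et al., 2021). *Let $f:\{0,1\}^m\to\{0,1\}$, and let $\deg f$ be the degree of its real multilinear polynomial. Consider the graph on $\{0,1\}^m$ that joins two points when they differ in one coordinate and have different values of $f$. The largest eigenvalue of its adjacency matrix is at least $\sqrt{\deg f}$.*

**Lemma 6** (Dodis and Khanna, 1999; see also Aaronson et al., 2021). *There is a universal $c_0>0$ such that, for all large $d$, every monotone property that is nonconstant on the set of all graphs with $d$ nodes has real degree at least $c_0d^2$.*

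**Lemma 7.** *In the Ising model (1) with $J\ge0$ entrywise, let $\Sigma_{uv}=\mathbb E(x_ux_v)$. For all nodes $u,v,u',v'$:*

*(a) (Griffiths, 1967) $\Sigma_{uv}\ge0$ and $\mathbb E(x_ux_vx_{u'}x_{v'})\ge\Sigma_{uv}\Sigma_{u'v'}$.*

*(b) (Lebowitz, 1974) $\mathbb E(x_ux_vx_{u'}x_{v'})\le\Sigma_{uv}\Sigma_{u'v'}+\Sigma_{uu'}\Sigma_{vv'}+\Sigma_{uv'}\Sigma_{vu'}$.*

*(c) (Fisher, 1967) For $u\ne v$, $\Sigma_{uv}$ is at most the sum, over self-avoiding paths from $u$ to $v$, of the product of $\tanh J_e$ along the path.*
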